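\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\LL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{An optimal algorithm for linear bandits and reinforcement learning with a known target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner that is told one number: a mean reward $\tau$ that some action reaches, for instance the optimal value. We show that this removes the conflict between exploration and exploitation in linear bandits and in episodic reinforcement learning. The sum of the squared shortfalls from $\tau$ \emph{over an infinite horizon} can be given an exponential tail, and we determine the best worst-case scale of this tail. In dimension $d$ with $R$-sub-Gaussian noise, it is exactly $2R^2(d+1)$. In episodic problems with $N$ unknown distributions and returns in $[0,1]$, it is $(1+o(1))N/2$, whatever the length of the episodes. Our algorithm needs no horizon, confidence level or gap. Its expected total regret is finite, and its fixed budget error exponent matches, to first order in $d$ or $N$, the best worst-case exponent of pure exploration.
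\end{abstract}

\section{Introduction}

This paper is about stochastic bandit problems in which the learner is given a \emph{target}, that is, a number $\tau$ such that some arm has mean at least $\tau$. An arm of mean $\mu_a$ falls short of the target by $\Delta_a=(\tau-\mu_a)_+$. The main example is $\tau=\mu^*:=\max_a\mu_a$, for which $\Delta_a$ is the usual gap. Writing $I_t$ for the arm pulled at round $t$, there are two classical objectives.
\begin{itemize}
\item In the \emph{cumulative setting}, the regret $\sum_t\Delta_{I_t}$ should be small.
\item In the \emph{fixed budget setting}, the arm recommended after $T$ rounds should be wrong with small probability.
\end{itemize}
Without a target, these objectives conflict. With $K$ unrelated arms the expected regret grows like $\log T$ \cite{lr}, and logarithmic regret forces a polynomially large probability of error \cite{bms}. Asymptotically optimal strategies also have heavy regret tails \cite{fg,pa}. Even a learner that ignores regret loses a factor $\log K$ in its error exponent \cite{cl}, or $\log d$ in a linear bandit \cite{yt}.

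Locatelli, Gutzeit and Carpentier \cite{lgc} found that the conflict disappears for $K$ unrelated arms when $\mu^*$ is known. Their thresholding algorithm APT, run with $\tau=\mu^*$, has logarithmic regret and an error exponent of order $1/\sum_{\Delta_a>0}\Delta_a^{-2}$. Their argument compares each arm separately with the best one, so the guarantees degrade with the number of arms. In a linear bandit or a Markov decision process (MDP), this number is typically exponential. We ask whether a single number still removes the conflict in these models, and what the optimal guarantees are. Table~\ref{t:old} recalls the known results.

\begin{table}[ht]
\centering
\begin{tabular}{l||l|l}
\hline
Problem & Regret & Error of the same strategy\\
\hline\hline
$K$ arms, no target \cite{lr,bms} & $\log T$ & polynomial in $T$\\
$K$ arms, $\tau=\mu^*$ \cite{lgc,sa} & $O(\log T)$ & exponential in $T$\\
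$K$ arms, $\tau=\mu^*$ \cite{gms} & finite mean & \\
Structured or MDP, $\tau<\mu^*$ \cite{fmz,ho} & finite mean & \\
\hline
\end{tabular}
\caption{Earlier results.}\label{t:old}
\end{table}

We answer the question by studying one random variable,
\[
\LL_\infty=\sum_{t=1}^\infty\Delta_{I_t}^2 .
\]
It controls both objectives. If $\Delta_{\min}$ is the smallest positive gap, the total regret is at most $\LL_\infty/\Delta_{\min}$, and at most $\LL_\infty/\Delta_{\min}^2$ pulls ever miss the target. We say that $\LL_\infty$ has \emph{scale} $s$ if $\PP(\LL_\infty\ge x)=O(e^{-x/s})$. Table~\ref{t:new} gives the infimum of the scales that can be guaranteed. All our upper bounds are non-asymptotic.

\begin{table}[ht]
\centering
\begin{tabular}{l||c|c}
\hline
Problem & Lower bound & Upper bound\\
\hline\hline
Linear bandit in dimension $d$ & $2R^2(d+1)$ & $2R^2(d+1)$\\
Loss on every set of arms of rank $r$, simultaneously & $2R^2(r+1)$ & $2R^2(\sqrt r+1)^2$\\
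Episodic problem, $N$ unknown distributions & $N/2$ & $(\sqrt N+5)^2/2$\\
MDP with $S$ states and $A$ actions & $S(A-1)/2$ & $(\sqrt{SA}+5)^2/2$\\
\hline
\end{tabular}
\caption{Our worst-case bounds on the optimal scale.}\label{t:new}
\end{table}

Section~\ref{s:lin} presents the linear problem, the lower bound and the algorithm. Section~\ref{s:ext} treats reinforcement learning and derives the consequences for regret and identification. All proofs are in Appendix~\ref{app}.

\section{The linear bandit problem with a known target}\label{s:lin}

\subsection{Problem formulation}

\paragraph{Learning setting}
There is a set $\A$ of $K$ arms, with known nonzero features $x_a$ that span $\mathbb R^d$. Arm $a$ has mean $\mu_a=\langle x_a,\theta\rangle$, where $\theta$ is unknown. Each pull returns an independent sample from the distribution of the arm, and we write $X_t$ for the sample of round $t$. These distributions are $R$-sub-Gaussian, meaning that $\E e^{u(X-\mu_a)}\le e^{R^2u^2/2}$ for all real $u$. The learner knows $R$, a bound $B\ge R$ and a target $\tau\in[-B,B]$ such that $\mu$ belongs to
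\[
\M=\Big\{\mu=(\langle x_a,\theta\rangle)_{a\in\A}\;:\;\theta\in\mathbb R^d,\ \max_a|\mu_a|\le B,\ \max_a\mu_a\ge\tau\Big\}.
\]
Unrelated arms are the case $d=K$.

\paragraph{Objective}
An arm is \emph{good} if $\Delta_a=0$ and \emph{bad} otherwise. We assume that some arm is bad, since there is nothing to prove otherwise. For $U\subseteq\A$ and $T\le\infty$, let
\[
\LL_T(U)=\sum_{t\le T}\one_U(I_t)\,\Delta_{I_t}^2,\qquad \LL_T=\LL_T(\A).
\]

\paragraph{Problem complexity}
Let $r(U)$ be the rank of $(x_a)_{a\in U}$, and set
\[
\kappa_U=\big(\sqrt{r(U)}+1\big)^2,\qquad \Delta_0=\min(1,\Delta_{\min}/R).
\]
The letter $c$ denotes constants that depend only on $B/R$.

\subsection{A lower bound}

Take $K=d+1$ and $x_a=e_a-(1,\dots,1)/K$, where $(e_a)$ is the canonical basis of $\mathbb R^K$. These vectors span a space of dimension $d$. Fix $0<\Delta\le B$. In problem $\mathcal B^j$, for $j\le K$, the rewards are Gaussian with variance $R^2$ and $\theta=\Delta x_j$. The means are then
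\[
\mu^j_a=\Delta\big(\one\{a=j\}-1/K\big),
\]
and all these problems have the same optimal value $\tau=\Delta(1-1/K)$.

\begin{theorem}\label{th:lb}
For every algorithm, every $T\ge1$ and every $\lambda\ge0$,
\[
\max_j\E_{\mathcal B^j}\,e^{\lambda\LL_T}\ge\exp\Big(\frac{d\,T\Delta^2}{d+1}\Big(\lambda-\frac1{2R^2(d+1)}\Big)\Big).
\]
Hence no algorithm has a scale smaller than $2R^2(d+1)$ on all these problems. Moreover, any recommendation $J_T$ made after $T$ rounds satisfies
\[
\max_j\PP_{\mathcal B^j}(J_T\ne j)\ge\frac1{d+1}\exp\Big(-\frac{T\Delta^2}{2R^2(d+1)}-\frac{\Delta\sqrt{(d+1)T}}{R}\Big).
\]
\end{theorem}

Both bounds apply to a learner that knows $T$ and everything about the problem except $j$.

\subsection{Algorithm LAST and associated upper bound}\label{s:alg}

Algorithm LAST (Learn, Audit, STay) alternates between running a learning routine and auditing arms that this routine has pulled. To \emph{audit} an arm is to pull it until, for some $s$, the first $s$ rewards of the audit sum to less than
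\[
s\tau-2R\sqrt{s\log(4s)} .
\]
The audit of a bad arm ends almost surely. The audit of a good arm is likely to last forever, and the algorithm then suffers no further loss.

\begin{algorithm}[ht]
\caption{LAST}
\begin{algorithmic}
\STATE \textbf{Input:} $\tau$, $R$, a learning routine, an integer $C\ge1$
\FOR{stage $j=1,2,\dots$}
\STATE Run the learning routine from scratch for $n=2^j$ rounds
\FOR{$i=1$ \textbf{to} $8Cj^3$}
\STATE Draw one of these $n$ rounds uniformly at random and audit its arm
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We describe two learning routines, in units where $R=1$. Fix $\eps\in(0,1/3)$. Each routine comes with an explicit function $\Gamma(n)$, and we take $C=\lceil\sup_{j\ge1}\Gamma(2^j)/j^3\rceil$.

\paragraph{The routine Hedge}
This routine uses an integer $m$ and a finite set $\F$ of hypotheses. A hypothesis $f$ gives each arm a density $p_f(\cdot\mid a)$ and a \emph{charge} $g_f(a)\ge0$. Let $\pi_1$ be uniform on $\F$, and define
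\[
\Phi_t(x\mid a)=\Big(\sum_{f}\pi_t(f)\big(p_f(x\mid a)e^{g_f(a)}\big)^{1/m}\Big)^m .
\]
At round $t$ the routine pulls an arm that minimizes $\int\Phi_t(x\mid a)\,dx$. It then sets
\[
\pi_{t+1}(f)\propto\pi_t(f)\big(p_f(X_t\mid I_t)e^{g_f(I_t)}\big)^{1/m}.
\]
A hypothesis thus gains weight when the learner would be suffering under it, unless the data speak against it at least as strongly.

In the linear model, a hypothesis is a pair $f=(\mu',U)$. The vector $\mu'$ ranges over a maximal $1/n$-separated subset of $\M$ for the supremum norm. The density $p_f(\cdot\mid a)$ is that of $\mathcal N(\mu'_a,1)$, and
\[
g_f(a)=(1-\eps)\,\one_U(a)\,\frac{(\tau-\mu'_a)_+^2}{2\kappa}.
\]
In \emph{version (a)}, we take $U=\A$ and $\kappa=d+1$. In \emph{version (b)}, $U$ ranges over the nonempty sets obtained by intersecting the arms with a linear subspace, and $\kappa=\kappa_U$. There are at most $K^d$ such sets, so a volume comparison gives $|\F|\le K^d(1+2Bn)^d$. In both versions, $m$ is the smallest even integer above $5B^2/\eps$, and $\Gamma(n)=m\log|\F|+B+1/\eps$.

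\paragraph{The routine Design}
We use the Kiefer--Wolfowitz theorem \cite{kw}. For finitely many vectors $z_a$ spanning $\mathbb R^d$, there are weights $\ell_a\ge0$ with sum $d$ such that $V=\sum_a\ell_az_az_a^\top$ is invertible and
\begin{equation}\label{eq:kw}
z_a^\top V^{-1}z_a\le1\ \text{ for all }a,\qquad\text{with equality if }\ell_a>0 .
\end{equation}
Given estimates $q_a=\langle x_a,\bar\theta\rangle$, we define a distribution $w(q)$ on the arms. If some $q_a\ge\tau$, it is the point mass on such an arm. Otherwise we take the weights $\ell$ of the vectors $z_a=x_a/(\tau-q_a)$ and set
\[
w_a(q)\propto\ell_a/(\tau-q_a)^2 .
\]
For unrelated arms all $\ell_a$ equal $1$, and we recover the allocation that APT aims at.

Let $\theta_1=0$, and let $V_0$ be the matrix in \eqref{eq:kw} for the vectors $x_a$. At round $t$ the routine draws $I_t$ from $w(q)$ with $\bar\theta=\theta_t$, and sets $V_t=V_{t-1}+x_{I_t}x_{I_t}^\top$. It takes for $\theta_{t+1}$ the projection of
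\[
\theta_t+V_t^{-1}x_{I_t}\big(X_t-\langle x_{I_t},\theta_t\rangle\big)
\]
onto $\{\theta':\max_a|\langle x_a,\theta'\rangle|\le B\}$ in the norm $\|\cdot\|_{V_t}$. Each round therefore requires only two convex programs. This is \emph{version (c)}, with $\Gamma(n)=B^2d\log(2+n)$.

\begin{theorem}\label{th:lin}
Let $\Lambda=c\,(d/\eps)\log^6\big(2K/(\eps\Delta_0)\big)$. On every linear problem, LAST satisfies
\[
\E\exp\big((1-3\eps)\,\LL_\infty(U)/s_U\big)\le e^{\Lambda}
\]
\begin{itemize}
\item[(a)] in version (a), for $U=\A$, with $s_U=2R^2(d+1)$;
\item[(b)] in version (b), for every nonempty $U\subseteq\A$, with $s_U=2R^2\kappa_U$;
\item[(c)] in version (c), for every nonempty $U\subseteq\A$, with $s_U=64B^2\kappa_U$.
\end{itemize}
For finite $T$, the same bounds hold for $\LL_T(U)$ with $1/\Delta_0$ replaced by $T$ in $\Lambda$.
\end{theorem}

By Markov's inequality, version (a) guarantees for every $\delta\in(0,1)$ that, with probability at least $1-\delta$,
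\[
\sum_{t=1}^\infty\Delta_{I_t}^2\le\frac{2R^2(d+1)}{1-3\eps}\Big(\log\frac1\delta+\Lambda\Big).
\]
Theorem~\ref{th:lb} shows that the constant $2R^2(d+1)$ cannot be lowered.

\subsection{Discussion}

\paragraph{All confidence levels at once}
Optimistic algorithms can have finite regret with probability $1-\delta$ when $\delta$ is an input \cite{aps,dlb}. Such a guarantee says nothing on the remaining event. Here one algorithm serves every $\delta$. This is why it has both finite expected regret and an exponentially small error. Since $\sum_{t\le T}\Delta_{I_t}\le\sqrt{T\LL_T}$, it also has a gap-free regret bound with a sub-Gaussian tail.

\paragraph{Comparison with existing results}
For unrelated arms with $\mu^*$ known, Salomon and Audibert \cite{sa} showed that the regret exceeds order $\log T$ with polynomially small probability. Finite expected regret is proved in \cite{bpr} given a lower bound on the gaps, and in \cite{gms} without one. Structured classes with finite expected regret are studied in \cite{lm}. For large structured problems the closest work is that of Feng, Ma and Zhu \cite{fmz} on satisficing, which also considers light tails. Their constant bounds grow with $1/(\mu^*-\tau)$, so they do not cover $\tau=\mu^*$. Satisficing in average-reward MDPs is treated in \cite{ho}. Generic reductions from fixed confidence to fixed budget \cite{fc} lose a logarithmic factor in the exponent and do not address regret.

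\paragraph{Origin of the ingredients}
The idea of testing a random arm from the trajectory of a learning routine comes from \cite{fmz}. Comparing loss with disagreement in a single round underlies the information ratio \cite{rvr}, the decision-estimation coefficient \cite{dec} and the one-shot game of \cite{kth,kjh}. The index of Hedge is a tilted form of Gallager's integral \cite{gal}, and biasing a likelihood by performance goes back to \cite{kb}. The estimator in Design is an online Newton step \cite{hak}. Our lower bounds use a change of measure, as in \cite{lgc,deg}. What we add is the set of one-round inequalities \eqref{eq:geoa}, \eqref{eq:geob} and \eqref{eq:geoc}, and an analysis that carries their constants to an infinite horizon.

\paragraph{Limitations}
Unlike APT, our algorithm needs $R$ and $B$. Hedge takes exponential time, and Design loses a constant factor in the scale. We do not claim that $\Lambda$ is optimal, and we give no guarantee when $\tau>\mu^*$.

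\section{Extensions of our results to related settings}\label{s:ext}

\subsection{Episodic reinforcement learning}

There are now $N\ge2$ unknown distributions $\nu_1,\dots,\nu_N$, called \emph{sources}, on a set of $Y$ outcomes. An arm is a deterministic policy from a given set. From the outcomes seen so far in the episode, it either names the next source to sample or stops, and it makes at most $h$ draws. A round is an episode, and the observation $X_t$ is the whole trajectory. The reward is a known function of the trajectory with values in $[0,1]$, so we set $R=B=1/2$. As before, $\mu_a$ is the mean reward of arm $a$, and the learner knows a target $\tau\le\mu^*$.

Consider an MDP with $S$ states, $A$ actions, a fixed initial state, finitely many reward values and returns in $[0,1]$. It has $N=SA$ sources, each of which outputs a next state and a reward. In a factored MDP, $N$ is the total number of rows of the conditional probability tables. In a semi-bandit with independent items and any known bounded reward function, $N$ is the number of items.

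We run LAST with Hedge, where integrals become sums over trajectories. Let $\kappa=(\sqrt N+5)^2$, $M=2Yhn$ and $\tau'=\tau-1/(2n)$. The hypotheses are the tuples of sources $\nu^f$ whose probabilities are positive multiples of $1/M$ and whose mean rewards satisfy $\max_a\mu^f_a\ge\tau'$. We let $p_f(\cdot\mid a)$ be the law of the trajectory of arm $a$ under $\nu^f$, and we set
\[
g_f(a)=\frac{2(1-\eps)}{\kappa}(\tau'-\mu_a^f)_+^2,\qquad m=\Big\lceil\frac{4(h\log M+3)^2}{\eps}\Big\rceil,\qquad\Gamma(n)=mNY\log M+2 .
\]

\begin{theorem}\label{th:rl}
Let $\Lambda=c\,(NYh^2/\eps)\log^8\big(2NYh/(\eps\Delta_0)\big)$. On every episodic problem, LAST satisfies
\[
\E\exp\Big((1-3\eps)\frac{2\LL_\infty}{(\sqrt N+5)^2}\Big)\le e^\Lambda .
\]
For finite $T$, the same holds for $\LL_T$ with $1/\Delta_0$ replaced by $T$. Conversely, no algorithm has a scale smaller than $N/2$ on all problems with $N$ sources, or smaller than $S(A-1)/2$ on all MDPs with $S$ non-terminal states and $A$ actions.
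\end{theorem}

To first order, the tail is thus that of an $N$-armed Bernoulli bandit. The length of the episodes and the number of outcomes affect only the additive term, and the number of policies does not appear.

\subsection{Cumulative regret and best arm identification at the same time}

In the linear model, define
\[
H=\max_{I}\sum_{a\in I}\Delta_a^{-2},\qquad H'=\max_I\sum_{a\in I}\Delta_a^{-1},
\]
where $I$ ranges over the linearly independent sets of bad arms. Each sum has at most $d$ terms.

\begin{theorem}\label{th:H}
For version (b) and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:
\[
\sum_{t\ge1}\one\{I_t\text{ is bad}\}\le\frac{8R^2H}{1-3\eps}\Big(\Lambda+\log\frac1\delta\Big),\qquad
\sum_{t\ge1}\Delta_{I_t}\le\frac{8R^2H'}{1-3\eps}\Big(\Lambda+\log\frac1\delta\Big).
\]
If only one arm is good, the most pulled arm after $T$ rounds is bad with probability at most
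\[
\exp\Big(\Lambda-\frac{(1-3\eps)T}{16R^2H}\Big).
\]
The same holds for version (c) with $32B^2$ in place of $R^2$.
\end{theorem}

For unrelated arms and $\tau=\mu^*$, the quantity $H$ is the complexity in Theorem 3 of \cite{lgc}. Their result on simultaneous regret and identification therefore extends to all linear bandits, with finite regret in place of logarithmic regret. The factor $\log d$ of \cite{yt} does not appear.

A different recommendation gives a nearly exact exponent. Below, $\kappa=d+1$ for version (a) in the linear model, and $\kappa=(\sqrt N+5)^2$ in the episodic model, where $K$ is the number of policies.

\begin{theorem}\label{th:id}
Suppose that $\tau=\mu^*$ and that the best arm is unique. Let $J_T$ have the largest empirical mean reward among the arms pulled at least $2T/(\kappa+2)$ times, and let it be arbitrary if there is no such arm. Then for all $T\ge1$,
\[
\PP(\mu_{J_T}\ne\mu^*)\le\big(e^\Lambda+KT^2\big)\exp\Big(-\frac{(1-3\eps)\,T\Delta_{\min}^2}{2R^2(\kappa+2)}\Big).
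\]
\end{theorem}

In the linear model the denominator contains $d+3$. By Theorem~\ref{th:lb}, even a strategy that ignores regret cannot improve on $d+1$ in the worst case.

\paragraph{Conclusion}
With a known target, one anytime strategy has finite regret and a nearly optimal worst-case error exponent, in linear bandits and in episodic reinforcement learning. It remains open whether the sharp constants can be reached in polynomial time.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{th:lb}}

Let $P_j$ be the law of the first $T$ rounds and of the recommendation under $\mathcal B^j$. Let $P_0$ be this law when all means are zero. Write $T_a$ for the number of pulls of arm $a$.

\paragraph{Step 1: The loss.}
Under $\mathcal B^j$ we have $\LL_T=\Delta^2(T-T_j)$. A change of measure and Jensen's inequality give
\[
\log\E_je^{\lambda\LL_T}\ge\lambda\Delta^2\E_0[T-T_j]-\KL(P_0\|P_j),\qquad
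\KL(P_0\|P_j)=\sum_a\E_0[T_a]\frac{(\mu_a^j)^2}{2R^2}.
\]
The average over $j$ of $T-T_j$ is $Td/K$, and that of $(\mu^j_a)^2$ is $\Delta^2d/K^2$. Averaging proves the first bound. If $\lambda>1/(2R^2K)$, letting $T\to\infty$ gives $\E_je^{\lambda\LL_\infty}=\infty$ for some $j$. This excludes every scale below $2R^2K$.

\paragraph{Step 2: The error.}
Among the $d$ arms other than $J_T$, one is pulled at most $T/d$ times. So for some $j$, the event $\mathcal A=\{J_T\ne j,\ T_j\le T/d\}$ has $P_0(\mathcal A)\ge1/K$. Write $\log(dP_j/dP_0)=Z-W/2$, where $Z=\sum_t\mu^j_{I_t}X_t/R^2$ and $W=\sum_t(\mu^j_{I_t})^2/R^2$. On $\mathcal A$,
\[
W=\frac{\Delta^2}{R^2}\Big(T_j\Big(1-\frac2K\Big)+\frac T{K^2}\Big)\le\frac{T\Delta^2}{R^2K}\Big(\frac{K-2}{K-1}+\frac1K\Big)\le\frac{T\Delta^2}{R^2K}.
\]
Also $\E_0Z^2=\E_0W\le T\Delta^2/R^2$, so $|\E_0[Z\mid\mathcal A]|\le\Delta\sqrt{KT}/R$. We conclude by applying Jensen's inequality to $P_j(\mathcal A)=P_0(\mathcal A)\,\E_0[e^{Z-W/2}\mid\mathcal A]$. \qed

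\subsection{From one run to an infinite horizon}

This subsection applies to both models, in which $\Delta_a\le2B$. Let $C_j=Cj^3$. Call a function $g$ on the arms \emph{controlled} if $0\le g(a)\le\Delta_a^2/(4R^2)$ for all $a$, and if for all $j$ a run of the learning routine of length $2^j$ satisfies
\[
\E\exp\Big(\sum_{t\le2^j}g(I_t)\Big)\le e^{C_j}.
\]
By the choice of $C$, the last condition follows from a bound $e^{\Gamma(n)}$ for runs of length $n$.

\begin{lemma}\label{lem}
Suppose that some controlled function is at least $\gamma\in(0,1]$ on all bad arms. Then under LAST, every controlled $g$ satisfies
\[
\log\E\exp\Big((1-\eps)\sum_{t\ge1}g(I_t)\Big)\le cC\log^5\frac{2C}{\eps\gamma\Delta_0},\qquad
\log\E\exp\Big(\sum_{t\le T}g(I_t)\Big)\le cC\log^5(2T).
\]
\end{lemma}

\begin{proof}
Rescale so that $R=1$. The \emph{charge} of a set of rounds is the sum of $g(I_t)$ over these rounds.

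\medskip\noindent\textbf{Step 1: One audit.}
Let $D$ be the duration of an audit of arm $a$, and let $b_s=\sqrt{2\log(16s^2)}$. If $a$ is good, the charge is zero and $\PP(D<\infty)\le\sum_se^{-b_s^2/2}<1/8$. If $a$ is bad, the inequality $(u-b)_+^2\ge\frac34u^2-3b^2$ for $u,b\ge0$ gives
\[
\PP(D>s)\le e^{-(\Delta_a\sqrt s-b_s)_+^2/2}\le4096\,s^6e^{-3s\Delta_a^2/8}.
\]
So $D$ is almost surely finite. Since $g(a)\le\Delta_a^2/4\le B^2$,
\begin{equation}\label{eq:audit}
\E e^{g(a)D}\le\Omega:=e^{B^2}\Big(1+4096\sum_{s\ge1}s^6e^{-s\Delta_0^2/8}\Big)\le c\,\Delta_0^{-14}.
\end{equation}
In the same way, $\E e^{g(a)\min(D,T)}\le\Omega_T:=e^{B^2}(1+4096\,T^7)$. Only stages with $2^j\le2T$ can begin by round $T$. By successive conditioning, the exponential moment of the charge up to $T$ is at most $\prod_{2^j\le2T}e^{C_j}\Omega_T^{8C_j}$. This proves the second claim.

\medskip\noindent\textbf{Step 2: One stage.}
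Given that it is reached, stage $j$ is independent of the past. Let $G_j$ be its charge, and define, conditionally on reaching it,
\[
\alpha_j=\E\big[e^{(1-\eps)G_j}\,\one\{\text{stage $j$ ends}\}\big],\qquad\beta_j=\E e^{(1-\eps)G_j}.
\]
By \eqref{eq:audit} we always have $\alpha_j\le\beta_j\le e^{C_j}\Omega^{8C_j}$.

Let $\mathcal A$ be the event that more than a fraction $1/(8\Omega)$ of the learning rounds of the stage use bad arms. Our assumption and Markov's inequality give $\PP(\mathcal A)\le\exp(C_j-\gamma2^j/(8\Omega))$. We bound the audits by \eqref{eq:audit} and apply H\"older's inequality to the learning rounds. This shows that $\mathcal A$ contributes to $\alpha_j$ and to $\beta_j$ at most
\[
\rho_j=\Omega^{8C_j}\exp\big(C_j-\eps\gamma2^j/(8\Omega)\big).
\]
Now condition on a learning run outside $\mathcal A$. Each audit then satisfies
\[
\E\big[e^{\text{charge}}\,\one\{\text{the audit ends}\}\big]\le\frac{\Omega}{8\Omega}+\frac18=\frac14,
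\]
and an audit that does not end has zero charge almost surely. Therefore
\[
\alpha_j\le\rho_j+e^{C_j}4^{-8C_j}\le\rho_j+e^{-10C_j},\qquad
\beta_j\le\rho_j+e^{C_j}\sum_{i\ge0}4^{-i}\le\rho_j+2e^{C_j}.
\]

\medskip\noindent\textbf{Step 3: Conclusion.}
We have $\rho_j\le e^{-10C_j}$ as soon as $2^j/j^3\ge8\Omega C(11+8\log\Omega)/(\eps\gamma)$. This holds for all $j\ge j_0$, for some $j_0\le c\log(2C/(\eps\gamma\Delta_0))$. For such $j$ we get $\alpha_j\le2e^{-10C_j}$ and $\beta_j\le3e^{C_j}$. In particular, almost surely some stage never ends.

Let $\Pi=\prod_{j\le j_0}e^{C_j}\Omega^{8C_j}$. We sum over the index of the last stage and use $C_j\le8C_{j-1}$:
\[
\E e^{(1-\eps)\sum_tg(I_t)}\le\sum_{j\ge1}\alpha_1\cdots\alpha_{j-1}\beta_j\le\Pi\Big(j_0+6\sum_{j>j_0}e^{-2C_{j-1}}\Big)\le(j_0+1)\Pi .
\]
Finally, $\log\Pi\le Cj_0^4(1+8\log\Omega)$.
\end{proof}

We will also use a pathwise property of Hedge. The normalizing constants of its weights telescope, so for every $f\in\F$,
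\begin{equation}\label{eq:tel}
\begin{split}
\prod_{t\le n}\Phi_t(X_t\mid I_t)&=\Big(\frac1{|\F|}\sum_{f'}\prod_{t\le n}\big(p_{f'}(X_t\mid I_t)e^{g_{f'}(I_t)}\big)^{1/m}\Big)^m\\
&\ge|\F|^{-m}\prod_{t\le n}p_f(X_t\mid I_t)e^{g_f(I_t)} .
\end{split}
\end{equation}

\subsection{Proof of Theorem \ref{th:lin}}

We take $R=1$, so that $B\ge1$, and write $\xi_t=X_t-\mu_{I_t}$. Steps 1 and 2 establish the one-round inequalities. Steps 3 to 5 turn them into controlled functions.

\paragraph{Step 1: The best arm of a typical hypothesis.}
We claim that for every finitely supported distribution $\pi$ on $\M$, some arm $a$ satisfies
\begin{equation}\label{eq:geoa}
\E_\pi(\tau-\mu'_a)_+^2\le(d+1)\,\Var_\pi(\mu'_a).
\end{equation}
Let $q=\E_\pi\mu'$. If some $q_a\ge\tau$, then $(\tau-\mu'_a)_+\le|\mu'_a-q_a|$ and we are done.

Otherwise, note that the variables $\mu'_a-q_a$ span a subspace of $L^2(\pi)$ of dimension at most $d$. Let $(Z_i)$ be an orthonormal basis of it. Since $\E_\pi\sum_iZ_i^2\le d$, some point $\mu^0$ in the support of $\pi$ has $\sum_iZ_i^2\le d$. By the Cauchy--Schwarz inequality, $(\mu^0_a-q_a)^2\le d\,\Var_\pi(\mu'_a)$ for every $a$. Choose $a$ with $\mu^0_a\ge\tau$. Then $0<\tau-q_a\le\mu_a^0-q_a$, and so
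\[
\E_\pi(\tau-\mu'_a)^2=(\tau-q_a)^2+\Var_\pi(\mu'_a)\le(d+1)\Var_\pi(\mu'_a).
\]

\paragraph{Step 2: One design for all subspaces.}
We claim that for every $q=(\langle x_a,\bar\theta\rangle)_a$, every $\mu'\in\M$ and every $U$,
\begin{equation}\label{eq:geob}
\sum_{a\in U}w_a(q)\,(\tau-\mu'_a)_+^2\le\kappa_U\sum_{a}w_a(q)\,(\mu'_a-q_a)^2 .
\end{equation}
If some $q_a\ge\tau$, this holds as in Step 1. Otherwise, let $\theta'$ be the parameter of $\mu'$ and set
\[
y_a=\frac{\mu'_a-q_a}{\tau-q_a}=\langle z_a,\theta'-\bar\theta\rangle,\qquad D=\sum_a\ell_ay_a^2=\|\theta'-\bar\theta\|_V^2 .
\]
Some arm has $\mu'_a\ge\tau$, that is $y_a\ge1$. By \eqref{eq:kw} and the Cauchy--Schwarz inequality, $D\ge\max_ay_a^2\ge1$.

The matrix $V_U=\sum_{a\in U}\ell_az_az_a^\top$ has rank at most $r(U)$ and satisfies $V_U\preceq V$. The equality case in \eqref{eq:kw} thus gives $\sum_{a\in U}\ell_a=\mathrm{tr}(V^{-1}V_U)\le r(U)$. By Minkowski's inequality,
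\[
\sum_{a\in U}\ell_a(1-y_a)_+^2\le\big(\sqrt{r(U)}+\sqrt D\big)^2\le\kappa_UD .
\]
This is \eqref{eq:geob}, up to the normalization of $w(q)$.

\paragraph{Step 3: The index of Hedge is at most one.}
Fix a round and write $\pi=\pi_t$. There is an arm $a$ with
\[
\E_\pi g_f(a)\le(1-\eps)v/2,\qquad\text{where } v=\Var_\pi(\mu'_a).
\]
In version (a) this is \eqref{eq:geoa}. In version (b), take $q=\E_\pi\mu'$ in \eqref{eq:geob}, divide by $\kappa_U$ and average over $(\mu',U)\sim\pi$. The inequality then holds on average over $a\sim w(q)$, hence for some $a$.

For any arm $a$, draw $m$ independent hypotheses from $\pi$, and let $u_i$ and $g_i$ be their means and charges at $a$. Let $\bar u$ be the average of the $u_i$, and let $\varphi$ be the standard Gaussian density. Expanding the $m$-th power gives
\begin{equation}\label{eq:rep}
\Phi_t(x\mid a)=\E\big[\varphi(x-\bar u)\,e^{\Psi}\big],\qquad\Psi=\frac1m\sum_i\Big(g_i-\frac{(u_i-\bar u)^2}2\Big).
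\end{equation}
The variable $\Psi$ is the average over all pairs $i<k$ of $\psi^+_{ik}-\psi^-_{ik}$, where
\[
\psi^+_{ik}=\frac{g_i+g_k}2,\qquad\psi^-_{ik}=\Big(1-\frac1m\Big)\frac{(u_i-u_k)^2}4 .
\]
Both terms lie in $[0,B^2]$. As in \cite{hoe}, we write $\Psi$ as an average over the perfect matchings of $\{1,\dots,m\}$ and apply Jensen's inequality:
\[
\int\Phi_t(x\mid a)\,dx=\E e^\Psi\le\Big(\E e^{2(\psi^+_{12}-\psi^-_{12})/m}\Big)^{m/2}.
\]
We use $e^z\le1+z+z^2$ for $|z|\le1$, together with $(\psi^+-\psi^-)^2\le B^2(\psi^++\psi^-)$. For the arm found above, the inner expectation is at most
\[
1+\frac vm\Big[\Big(1+\frac{2B^2}m\Big)(1-\eps)-\Big(1-\frac{2B^2}m\Big)\Big(1-\frac1m\Big)\Big].
\]
This is at most $1$ because $\eps\ge5B^2/m$. Since $I_t$ minimizes the index, $\int\Phi_t(x\mid I_t)\,dx\le1$.

\paragraph{Step 4: One run of Hedge.}
For any fixed $u$, sub-Gaussianity shows that $\varphi(X_t-u)/\varphi(\xi_t)$ has conditional mean at most one. By \eqref{eq:rep} and Step 3, the product $W=\prod_{t\le n}\Phi_t(X_t\mid I_t)/\varphi(\xi_t)$ therefore has $\E W\le1$.

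Fix a set $U$ used by the routine, and let $g(a)=(1-\eps)\one_U(a)\Delta_a^2/(2\kappa)$. Choose $f=(\mu',U)\in\F$ with $\|\mu'-\mu\|_\infty\le1/n$. Since $\kappa\ge2$, we have $g(a)\le\Delta_a^2/4$ and $|g-g_f|\le B/n$. With $\eta_t=\mu'_{I_t}-\mu_{I_t}$, inequality \eqref{eq:tel} gives
\[
\sum_{t\le n}g(I_t)\le B+m\log|\F|+\log W+\sum_{t\le n}\big(\eta_t^2/2-\eta_t\xi_t\big).
\]
We multiply by $1-\eps$, exponentiate, and apply H\"older's inequality with exponents $1/(1-\eps)$ and $1/\eps$. As $|\eta_t|\le1/n$, the last sum contributes a factor at most $\exp((1+1/\eps)/(2n))\le e^{1/\eps}$. Thus $\E\exp((1-\eps)\sum_{t\le n}g(I_t))\le e^{\Gamma(n)}$, and $(1-\eps)g$ is controlled.

\paragraph{Step 5: One run of Design.}
Let $\zeta_t=\langle x_{I_t},\theta-\theta_t\rangle\in[-2B,2B]$ and $\sigma_t=x_{I_t}^\top V_t^{-1}x_{I_t}$. By \eqref{eq:kw}, we have $\sigma_t\le1/2$ and $\|\theta\|_{V_0}^2\le dB^2$. Moreover,
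\[
\sum_{t\le n}\sigma_t\le\log\frac{\det V_n}{\det V_0}\le\Sigma:=d\log(1+n).
\]
The projection does not increase the distance to $\theta$, so
\[
\|\theta_{t+1}-\theta\|_{V_t}^2\le\|\theta_t-\theta\|_{V_{t-1}}^2-\zeta_t^2-2\zeta_t\xi_t+\sigma_t(\zeta_t+\xi_t)^2 .
\]
We sum over $t$, use $(\zeta_t+\xi_t)^2\le8B^2+2\xi_t^2$, and rearrange:
\[
\frac1{16}\sum_t\zeta_t^2\le\frac{dB^2}8+B^2\Sigma+\frac12\sum_t\Big(-\frac{\zeta_t\xi_t}2-\frac{\zeta_t^2}8\Big)+\frac12\sum_t\frac{\sigma_t\xi_t^2}2 .
\]
Given the past and $I_t$, sub-Gaussianity gives $\E e^{-\zeta_t\xi_t/2-\zeta_t^2/8}\le1$ and $\E e^{\sigma_t\xi_t^2/2}\le(1-\sigma_t)^{-1/2}\le e^{\sigma_t}$. By the Cauchy--Schwarz inequality,
\[
\E e^{\sum_t\zeta_t^2/16}\le\exp\big(dB^2/8+B^2\Sigma+\Sigma/2\big)\le e^{2\Gamma(n)}.
\]

Fix a nonempty $U$ and let $y_t=\one_U(I_t)\Delta_{I_t}^2/\kappa_U\in[0,B^2]$. Write $\E_t$ for the expectation given the rounds before $t$. By \eqref{eq:geob}, $\E_ty_t\le\E_t\zeta_t^2$. The variable $Z_t=(y_t-2\zeta_t^2)/(32B^2)$ satisfies $|Z_t|\le1/4$, and so
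\[
\E_te^{Z_t}\le1+\E_t\big[Z_t+|Z_t|/4\big]\le1+\frac{\frac54\E_ty_t-\frac32\E_t\zeta_t^2}{32B^2}\le1 .
\]
A second use of the Cauchy--Schwarz inequality gives
\[
\E e^{\sum_ty_t/(64B^2)}\le\Big(\E e^{\sum_tZ_t}\;\E e^{\sum_t\zeta_t^2/(16B^2)}\Big)^{1/2}\le e^{\Gamma(n)}.
\]
Hence $a\mapsto\one_U(a)\Delta_a^2/(64B^2\kappa_U)$ is controlled.

\paragraph{Step 6: Conclusion.}
In each version, the controlled function for $U=\A$ is at least $\Delta_0^2/(cd)$ on bad arms. We also have $C\le c\,(d/\eps)\log(2K)$ and $d\le K$. Lemma~\ref{lem} and $(1-\eps)^3\ge1-3\eps$ give the stated bounds. In version (b), every nonempty $U$ is contained in a set of the same rank that the routine uses, so the bound holds for all $U$. \qed

\subsection{Proof of Theorem \ref{th:rl}}

\paragraph{Step 0: Notations.}
Fix a distribution $\pi$ on $\F$. For an arm $a$, write $p_f=p_f(\cdot\mid a)$. These laws have the same support. Define
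\[
J=J(a)=-\log\sum_x e^{\E_\pi\log p_f(x)}\ge0,\qquad\tilde Q(x)=e^{J+\E_\pi\log p_f(x)}.
\]
Then $\tilde Q$ is a probability distribution and $\E_\pi\KL(\tilde Q\|p_f)=J$. For each source $i$, define $J_i$ and $q_i$ in the same way from the laws $\nu_i^f$, so that $\E_\pi\KL(q_i\|\nu_i^f)=J_i$. Steps 1 and 2 show that some arm satisfies
\begin{equation}\label{eq:geoc}
\E_\pi(\tau'-\mu_a^f)_+^2\le(\sqrt N+5)^2J(a)/2 .
\end{equation}

\paragraph{Step 1: The best arm of a typical hypothesis.}
The sum $\sum_{i:J_i>0}\KL(q_i\|\nu_i^f)/J_i$ has mean at most $N$ under $\pi$. Hence some $f_0$ in the support of $\pi$ satisfies
\[
\KL(q_i\|\nu_i^{f_0})\le NJ_i\qquad\text{for all }i .
\]
This includes the sources with $J_i=0$, for which both sides vanish. Let $a$ be an arm with $\mu_a^{f_0}\ge\tau'$. We may assume that $J\le2/(\sqrt N+5)^2$, since \eqref{eq:geoc} is trivial otherwise.

Let $Q$ be the law of the trajectory of $a$ when the sources are $(q_i)$. Let $i_1,i_2,\dots$ be the sources sampled along a trajectory, and let $Z=\sum_lJ_{i_l}$. Multiplying along the trajectory gives $e^{\E_\pi\log p_f}=Qe^{-Z}$. It follows that
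\[
\E_Qe^{-Z}=e^{-J},\qquad\KL(\tilde Q\|Q)=J-\E_{\tilde Q}Z\le J .
\]

\paragraph{Step 2: A truncation.}
The mean of $Z$ under $Q$ can be much larger than $J$, so we truncate $Z$ at $\eta=N^{-1/2}$. The inequality $1-e^{-z}\ge z/(1+z)$ gives $\min(z,\eta)\le(1+\eta)(1-e^{-z})$ for $z\ge0$. Therefore
\[
\E_Q\min(Z,\eta)\le(1+\eta)J .
\]
Define a hybrid law $Q'$. It draws the $l$-th outcome from $q_{i_l}$ if $J_{i_1}+\dots+J_{i_l}\le\eta$, and from $\nu^{f_0}_{i_l}$ otherwise. This is well defined because $i_l$ is determined by the earlier outcomes. The laws $Q$ and $Q'$ coincide up to the switch, so
\[
\TV(Q,Q')\le Q(Z>\eta)\le(\sqrt N+1)J\le2\sqrt{J/2},
\]
where the last step uses our assumption on $J$. For the same reason, the chain rule gives
\[
\KL(Q'\|p_{f_0})\le N\,\E_Q\min(Z,\eta)\le\big(\sqrt N+\tfrac12\big)^2J .
\]
We go from $p_{f_0}$ to $p_f$ through $Q'$, $Q$ and $\tilde Q$, and use Pinsker's inequality. Since rewards lie in $[0,1]$,
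\[
(\tau'-\mu_a^f)_+\le\TV(p_{f_0},p_f)\le\big(\sqrt N+\tfrac72\big)\sqrt{J/2}+\sqrt{\KL(\tilde Q\|p_f)/2}.
\]
Taking norms in $L^2(\pi)$ proves \eqref{eq:geoc}.

\paragraph{Step 3: The index of Hedge is at most one.}
Take $\pi=\pi_t$ and the arm above, so that $\E_\pi g_f\le(1-\eps)J$. Let $b=h\log M$ and $z_f=\log(p_f/\tilde Q)$. On their support, $p_f$ and $\tilde Q$ take values in $[M^{-h},1]$, so $|z_f|\le b$. Also $0\le g_f\le1$, and $\E_\pi z_f(x)=-J$ for every $x$. Let $W=\E_\pi(z_f+g_f)^2/m$, which is at most $1$. From $e^z\le1+z+z^2$ for $|z|\le1$ we obtain
\[
\sum_x\Phi_t(x\mid a)=\E_{\tilde Q}\big(\E_\pi e^{(z_f+g_f)/m}\big)^m\le e^{-\eps J}\,\E_{\tilde Q}e^{W}\le\exp\big(-\eps J+2\E_{\tilde Q}W\big).
\]
For $z\ge-b$ we have $z^2\le(b+2)(e^z-1-z)$. Since $\E_{\tilde Q}e^{z_f}=1$, this gives $\E_{\tilde Q}z_f^2\le(b+2)\KL(\tilde Q\|p_f)$. Hence
\[
2\E_{\tilde Q}W\le\frac{4(b+2)J+4\E_\pi g_f}m\le\frac{4(b+3)J}m\le\eps J .
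\]
The index of this arm is at most one, and so is that of $I_t$.

\paragraph{Step 4: One run of Hedge.}
By Step 3 and \eqref{eq:tel}, if the data are generated by a hypothesis $f$, then
\[
\E_f\exp\Big(\sum_{t\le n}g_f(I_t)\Big)\le|\F|^m\le M^{mNY}.
\]
Consider now the true sources. The integers $\lfloor(M-Y)\nu_i(y)\rfloor+1$ sum over $y$ to at most $M$. So there are sources $\nu^f$, with probabilities that are positive multiples of $1/M$, such that $\nu^f_i\ge(1-\frac1{2hn})\nu_i$ for all $i$.

The probability of any episode under $\nu^f$ is then at least $1-1/(2n)$ times its true probability. This has two consequences. First, $|\mu_a^f-\mu_a|\le1/(2n)$, so that $f\in\F$ and $(\tau'-\mu_a^f)_+^2\ge\Delta_a^2-2/n$. Second, the true probability of any run of $n$ episodes is at most twice its probability under $f$. The function $g(a)=2(1-\eps)\Delta_a^2/\kappa$ therefore satisfies
\[
\E\exp\Big(\sum_{t\le n}g(I_t)\Big)\le2e\,M^{mNY}\le e^{\Gamma(n)}.
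\]
It is also at most $\Delta_a^2/(4R^2)$, so it is controlled. It is at least $\Delta_0^2/(cN)$ on bad arms, and $C\le c\,(NYh^2/\eps)\log^3(2Yh)$. Lemma~\ref{lem} gives the upper bounds.

\paragraph{Step 5: The lower bounds.}
Take $K$ Bernoulli arms with means $1/2+\mu_a^j$, where $\mu^j$ is as in Theorem~\ref{th:lb} and $\Delta<1/2$. Take all means equal to $1/2$ as the reference. For $|u|\le\Delta$, the divergence of a Bernoulli law of mean $1/2$ from one of mean $1/2+u$ is
\[
-\tfrac12\log(1-4u^2)\le2u^2/(1-4\Delta^2).
\]
Step 1 of the proof of Theorem~\ref{th:lb} thus applies with $R^2$ replaced by $(1-4\Delta^2)/4$. It excludes every scale below $K(1-4\Delta^2)/2$, and $\Delta$ can be taken arbitrarily small.

With $N$ sources we take $K=N$. For an MDP, we arrange the $S$ states in a line and take $h=S$. In each state except the last, one action moves to the next state. Every other action ends the episode with a Bernoulli reward. This realizes $K=S(A-1)+1$ arms. \qed

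\subsection{Proof of Theorem \ref{th:H}}

Let $u_a\ge0$ be weights that vanish on good arms, and let $U_s=\{a:u_a>s\}$ for $0\le s<\max_au_a$. Then
\[
\sum_tu_{I_t}\Delta_{I_t}^2=\int\LL_\infty(U_s)\,ds .
\]
Scan the bad arms by decreasing weight, and keep each one that is linearly independent of those already kept. The resulting set $I$ satisfies $|I\cap U_s|=r(U_s)$ for all $s$. Hence
\[
W:=\int\kappa_{U_s}\,ds\le4\int r(U_s)\,ds=4\sum_{a\in I}u_a .
\]
Jensen's inequality for the probability measure $\kappa_{U_s}ds/W$, together with Theorem~\ref{th:lin}(b), gives
\[
\E\exp\Big(\frac{1-3\eps}{2R^2W}\sum_tu_{I_t}\Delta_{I_t}^2\Big)\le e^\Lambda .
\]
We take $u_a=\Delta_a^{-2}$ and then $u_a=\Delta_a^{-1}$ on bad arms, and apply Markov's inequality. If only one arm is good and a most pulled arm is bad, then at least $T/2$ pulls were bad. This gives the bound on the error. Version (c) is handled in the same way. \qed

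\subsection{Proof of Theorem \ref{th:id}}

If the best arm has been pulled fewer than $2T/(\kappa+2)$ times, then $\LL_\infty\ge\kappa T\Delta_{\min}^2/(\kappa+2)$. By Theorem~\ref{th:lin}(a) or Theorem~\ref{th:rl}, this has probability at most
\[
\exp\Big(\Lambda-\frac{(1-3\eps)T\Delta_{\min}^2}{2R^2(\kappa+2)}\Big).
\]
Otherwise, an error requires a bad arm $a$ and integers $s,s'\in[2T/(\kappa+2),T]$ such that the average of the first $s$ rewards of $a$ is at least the average of the first $s'$ rewards of the best arm. For fixed $a,s,s'$, the difference of these averages has mean at most $-\Delta_{\min}$. It is sub-Gaussian with variance proxy $R^2(1/s+1/s')\le R^2(\kappa+2)/T$. Each of these at most $KT^2$ events therefore has probability at most $\exp(-T\Delta_{\min}^2/(2R^2(\kappa+2)))$, and a union bound completes the proof. \qed

\end{document}
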